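\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ri}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{On the Limits of Fourier Features in Modular Addition:\\ Flawed Indicators, Octave Neurons, and Maximum Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
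\maketitle

\begin{abstract}
We determine how far the Fourier solution of addition modulo a prime $p$ can be improved in a two-layer quadratic network whose inputs share one embedding. He, Wang, Chen and Yang showed that fully diversified single-frequency neurons compute a \emph{flawed indicator} of $x+y$, with peaks of half height at $2x$ and $2y$. We prove that, at the same $L_{2,3}$ weight norm, the best possible margin exceeds theirs by a factor that converges to a constant between $1.642$ and $1.644$, and we give an exact variational formula for this constant.

We also identify the optimal neurons. With separate embeddings, every neuron of a maximum-margin network is known to be a sinusoid. With a shared embedding and large $p$, none is. All but a vanishing fraction of the weight lies on \emph{octave neurons}, which are copies of a single waveform with input frequencies among $0,k,2k,4k,\dots$ and output frequencies among $k/2,k,2k,\dots$. The remainder cannot be discarded: near-optimal networks must also contain neurons with spiked input weights. Finally, we find the exponent of the smallest cross-entropy loss attainable with a logarithmic weight budget.
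\end{abstract}

\tableofcontents

\section{Introduction}

Networks trained on modular addition tend to represent their inputs by sinusoids \cite{nanda,gromov}. A standard explanation is that sinusoids use weight efficiently. For two-layer quadratic networks with a separate embedding for each operand, Morwani et al.\ \cite{morwani} turned this explanation into a theorem: every neuron of a maximum-margin network carries a single frequency.

He, Wang, Chen and Yang \cite{he} study the network in which both operands use the same embedding. They show how single-frequency neurons arise early in training, and they compute the output when frequencies and phases are fully diversified. Up to scale and an additive constant, the logit of label $z$ on input $(x,y)$ is
\begin{equation}\label{eq:flawed}
\ind(z=x+y)+\tfrac12\,\ind(z=2x)+\tfrac12\,\ind(z=2y).
\end{equation}
They call this a flawed indicator. The two extra peaks, which we call \emph{ghosts} as in \cite{he2}, take away half of the margin. Their ablations nevertheless find it the most parameter-efficient of the sinusoidal networks they compare \cite[\S4, \S A.2]{he}. This raises two questions.
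\begin{enumerate}
\item[(\textsf{Q1})] \textbf{Price of the Flaw:} How much of the lost margin can be recovered without using more weight?
\item[(\textsf{Q2})] \textbf{Optimal Features:} Are the neurons of the best network still sinusoids?
\end{enumerate}

For (\textsf{Q1}), we normalize the weight so that \eqref{eq:flawed} has margin $1/2$. No network of single-frequency neurons does better. Among all networks, the maximum margin converges to a constant $\gamma^\star\in(0.8211,0.8219)$ (Theorem \ref{thm:margin}). About $64\%$ of the lost margin can therefore be recovered, and the rest cannot. The gain is present at small sizes too: for $p=23$, the modulus used in \cite{he}, an explicit network with $122$ neurons has $1.59$ times the margin of \eqref{eq:flawed}.

For (\textsf{Q2}), the answer is no. The ghost at $2x$ couples each frequency to its double, and the optimal neuron is a lacunary Fourier series. We prove that its waveform is unique and that every near-optimal network concentrates on it (Theorem \ref{thm:neurons}). For large $p$, an exactly optimal network contains no neuron that is even close to a sinusoid (Theorem \ref{thm:none}).

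Margins describe the limit of very small loss, so we also ask a third question.
\begin{enumerate}
\item[(\textsf{Q3})] \textbf{Finite Loss:} At what loss do these effects start to matter?
\end{enumerate}
On the scale of powers of $p$, the flawed indicator is optimal down to loss $p^{-1}$. Sinusoids with a small correction are optimal down to $p^{-4}$. Below that, a constant fraction of the weight must leave the sinusoids (Theorem \ref{thm:loss}).

\subsection{Related Work}

\paragraph{Fourier Features and the Flawed Indicator.}
Sinusoidal solutions were found by reverse engineering in \cite{nanda} and constructed explicitly in \cite{gromov}. Zhong et al.\ \cite{zhong} observed that adding two embeddings before the nonlinearity produces an amplitude that depends on $x-y$. Formula \eqref{eq:flawed} is due to \cite{he}, and \cite{he2} extends it to Abelian groups. These works do not determine the best margin of the shared architecture.

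\paragraph{Margin Maximization.}
Wei et al.\ \cite{wei} relate weakly regularized cross-entropy minimizers of homogeneous networks to maximum margin. Morwani et al.\ \cite{morwani} solve the maximum-margin problem for modular addition with separate embeddings, and Li et al.\ \cite{li} treat more summands. Both obtain single-frequency neurons. From \cite{morwani} we take the method of bounding the margin by a weighted average of logit gaps and then optimizing one neuron at a time. The weights and the resulting one-neuron problem are different here; see \S\ref{ap:comparison}.

\paragraph{Departures from a Single Frequency.}
For ReLU networks, harmonic leakage is analyzed in \cite{he} and square waves are observed in \cite{swaroop}. Memana \cite{memana} constructs single ReLU neurons that fail to align with any frequency, and Tian \cite{tian} obtains memorizing neurons from skewed data. Our setting has the quadratic activation, the full addition table and a global optimum. The departure comes from sharing the embedding.

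\paragraph{Notation.}
Throughout, $p\ge5$ is prime, labels are taken modulo $p$, and $\omega_k=2\pi k/p$. We write $\EE$ for uniform averages over $\ZZ_p$. For $\nu\in\RR^p$, let $\av{\nu}^2=\EE_x\nu[x]^2$ and $\hat\nu(k)=\EE_x\nu[x]e^{-\ri\omega_kx}$. For sequences, $\|\cdot\|$ is the usual $\ell_2$ norm. The letters $C,c_0$ denote positive absolute constants that may change between occurrences.

\section{Preliminaries}

\paragraph{Two-Layer Neural Network.}
We use the quadratic model of \cite{he}, with arbitrary finite width $M$:
\[
f(x,y)[z]=\sum_{m=1}^M\xi_m[z]\,\bigl(\theta_m[x]+\theta_m[y]\bigr)^2,\qquad \theta_m,\xi_m\in\RR^p\setminus\{0\}.
\]
A neuron is \emph{single-frequency} if $\theta[x]\propto\cos(\omega_kx+\phi)$ and $\xi[z]\propto\cos(\omega_kz+\psi)$ for some $k\neq0$ and phases $\phi,\psi$. The \emph{distance} between two neurons is $\av{\theta-\theta'}+\av{\xi-\xi'}$, computed after scaling all four vectors to unit norm.

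\paragraph{Budget and Margin.}
The \emph{budget} of the network is
\[
B=\sum_{m=1}^MB_m,\qquad B_m=\frac{\sqrt2\,p}{p-1}\,\av{\theta_m}^2\av{\xi_m}.
\]
The prefactor is chosen so that the fully diversified network with logits \eqref{eq:flawed} has $B=1$. The \emph{gap} at a wrong label $z\ne x+y$ is $f(x,y)[x+y]-f(x,y)[z]$. The \emph{margin} is the smallest gap over all inputs and wrong labels, and the \emph{normalized margin} is the margin divided by $B$. Let $\gamma_p$ be the largest normalized margin. It is attained, because the logits of unit-budget networks form the convex hull of a compact set in finite dimensions.

This is the $L_{2,3}$ margin problem of \cite{morwani} for the shared architecture. Indeed, the rescaling $(\theta_m,\xi_m)\mapsto(a\theta_m,a^{-2}\xi_m)$ does not change $f$. By the AM--GM inequality, the minimum of $\sum_m(\|\theta_m\|_2^2+\|\xi_m\|_2^2)^{3/2}$ over such rescalings is $B$ times a factor that depends only on $p$.

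\section{Repairing the Flawed Indicator}\label{sec:repair}

We first record what sinusoids can achieve.

\begin{proposition}[Limits of Sinusoids]\label{prop:sinusoid}
A network of single-frequency neurons has normalized margin at most $1/2$. If single-frequency neurons carry at least a $1-\varepsilon$ fraction of the budget, the normalized margin is at most $\frac45(1+\varepsilon)$.
\end{proposition}

The proof is in \S\ref{ap:gaps}. The first bound confirms, for the margin, the finding of \cite{he} that full diversification is best among sinusoidal networks. Two other kinds of neuron take us past it.

\paragraph{Lookup Neurons.}
For each $x\in\ZZ_p$, take $\theta=e_x$ and $\xi=-\mu(e_{2x}-\frac1p\ind)$. We call these the \emph{lookup neurons} of strength $\mu$. Their total budget is only $|\mu|\sqrt{2/(p-1)}$. They lower both ghosts by $\mu$ when $x\ne y$. On the input $(x,x)$, however, the label $2x$ is correct, and they lower it by $4\mu$. Added to \eqref{eq:flawed}, they give gaps $\frac12+\mu$ and $2-4\mu$, which balance at $\frac45$.

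\paragraph{Octave Neurons.}
To pass $\frac45$, the network must lower the ghosts at a smaller cost on the diagonal. A constant offset in $\theta$ makes this possible, since the product $\theta[x]\theta[y]$ then contains a term linear in $\theta[x]$. That term acts on the label $2x$ when the input frequency is twice the output frequency. This suggests using frequencies in geometric progression.

\begin{definition}[Profile]\label{def:profile}
A \emph{profile} is a triple $(b,u,w)$ with $b\in\RR$ and $u,w\in\ell_2(\ZZ;\CC)$ such that $b^2+\|u\|^2\le1$ and $\|w\|\le1$. Its \emph{statistics} are
\[
s=\re\sum_j\bar w_ju_j^2,\qquad r=\sqrt2\,b\,\re\sum_j\bar w_ju_{j+1},\qquad h=\re\sum_j\bar w_j\bar u_{j+1}u_{j+2}.
\]
Suppose $u$ and $w$ are summable and supported on $j\ge0$ and $j\ge-1$, respectively. Put
\[
\Theta(t)=-b+\sqrt2\,\re\sum_{j\ge0}u_je^{\ri2^jt},\qquad \Xi(t)=\sqrt2\,\re\sum_{j\ge-1}w_je^{\ri2^{j+1}t}.
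\]
The \emph{octave neurons} of the profile are, up to positive scaling,
\[
\theta[x]=\pm\Theta(\omega_kx+\phi),\qquad \xi[2x]=\Xi(\omega_kx+\phi),\qquad k\ne0,\ \phi\in\RR.
\]
\end{definition}

The profile $u_0=w_0=1$ gives the phase-aligned sinusoids of \cite{he}, with $(s,r,h)=(1,0,0)$. In general, $s$ is the height of the correct peak, $r$ is the relief from the old ghosts, and $h$ is the height of two new ones.

\begin{proposition}[Repaired Indicator]\label{prop:construct}
Consider a profile with $u$ supported in $[0,J]$ and $w$ supported in $[-1,J]$, and let $p>2^{J+2}$. Put $\mu=\frac3{10}s-\frac65r+h$. There is a network of $(2^{J+2}+1)(p-1)$ octave neurons and at most $p$ lookup neurons, with budget at most $1+|\mu|\sqrt{2/(p-1)}$, whose logits are
\[
f(x,y)[z]=
\begin{cases}
s\,\ind(z=x+y)+\frac{s-4r}5\,\ind\bigl(z\in\{2x,2y\}\bigr)+h\,\ind\bigl(z\in\{4x-2y,4y-2x\}\bigr),&x\ne y,\\[2pt]
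\frac45(s+r)\,\ind(z=2x),&x=y,
\end{cases}
\]
up to a term independent of $z$. Its margin is at least $\min\{s,\ \frac45(s+r),\ s-h\}$. For a real profile, half as many octave neurons suffice.
\end{proposition}

The proof is in \S\ref{ap:construct}. However many octaves are used, only two new ghosts appear.

\begin{example}\label{ex:explicit}
Take $(b,u_0,u_1)=(4\sqrt2,20,3)/21$ and $(w_{-1},w_0,w_1)=(15,47,1)/\sqrt{2435}$, so that
\[
\Theta(t)\propto-4+20\cos t+3\cos2t,\qquad \Xi(t)\propto15\cos t+47\cos2t+\cos4t.
\]
Then $(s,r,h)=(18809,\,3528,\,900)/(441\sqrt{2435})$. All four ghosts are below $5\%$ of the correct peak. For every $p\ge11$, the network has $\frac92(p-1)+p$ neurons and normalized margin greater than
\[
\frac{0.8211}{1+0.151/\sqrt{p-1}}.
\]
For $p=23$ this exceeds $0.795$.
\end{example}

\section{Maximum Margin and Optimal Features}\label{sec:main}

\subsection{The Price of the Flaw}

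No other design improves on octave neurons. Let $\cC\subset\RR^3$ be the closed convex hull of the statistics of all profiles. On the triangle $\Delta=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, define
\[
\Lambda(\alpha,\beta)=\max_{\cC}\,(s+\alpha r-\beta h)
=\sup_{b^2+\|u\|^2=1}\Bigl(\sum_j\bigl|u_j^2+\sqrt2\alpha b\,u_{j+1}-\beta\,\bar u_{j+1}u_{j+2}\bigr|^2\Bigr)^{1/2}.
\]
As $(\alpha,\beta)$ ranges over $\Delta$, the vector
\begin{equation}\label{eq:weights}
\bigl(1-\alpha-\beta,\ \tfrac54\alpha,\ \beta\bigr)\big/(1+\alpha/4)
\end{equation}
ranges over all probability vectors in $\RR^3$. The minimax theorem therefore gives
\begin{equation}\label{eq:gamma}
\gamma^\star:=\max_{\cC}\ \min\bigl\{s,\ \tfrac45(s+r),\ s-h\bigr\}=\min_{\Delta}\ \frac{\Lambda(\alpha,\beta)}{1+\alpha/4}.
\end{equation}

\begin{theorem}[Maximum Margin]\label{thm:margin}
We have $0.8211<\gamma^\star<0.8219$ and
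\[
\gamma^\star-O(p^{-1/2})\le\gamma_p\le\gamma^\star+O\bigl((\log p)^{-1/2}\bigr).
\]
Moreover, $\gamma_p<0.8219$ for every prime $p\ge19$.
\end{theorem}

The upper bounds hold at every width and assume nothing about the weights. Thus $2\gamma^\star\in(1.642,1.644)$ is the exact asymptotic factor by which \eqref{eq:flawed} can be improved.

\subsection{The Optimal Neurons}

\begin{theorem}[Universal Waveform]\label{thm:neurons}
There is a real profile $(b^\star,u^\star,w^\star)$, with $u^\star$ supported on $j\ge0$ and $w^\star$ on $j\ge-1$, such that
\[
b^\star,\ u^\star_0,\ u^\star_1,\ w^\star_{-1},\ w^\star_0>0,\qquad |u^\star_j|+|w^\star_j|\le C\exp(-c_02^{j/2}),
\]
and the following holds. Take any sequence of networks with $p\to\infty$ whose normalized margins tend to $\gamma^\star$. Let $d_m$ be the distance from neuron $m$ to the nearest octave neuron of this profile. Then
\begin{enumerate}
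\item[(i)] $B^{-1}\sum_mB_md_m\to0$;
\item[(ii)] $\max_m\|\theta_m\|_\infty/\av{\theta_m}\to\infty$.
\end{enumerate}
\end{theorem}

By part (i), a typical neuron of base frequency $k$ has a constant offset and a second harmonic in its input weights, and it has the frequency $k/2\bmod p$ in its output weights. None of these vanishes as $p$ grows. Since the profile is real, the phase doubles from each octave to the next, up to sign. The doubled-phase relation between the layers in \cite{he} is the first link of this chain.

Part (ii) shows that spiked neurons, such as the lookups in our construction, are necessary. In particular, for any fixed $n$, networks whose neurons each use at most $n$ frequencies stay a constant below the optimum.

A statement weighted by budget leaves room for a few sinusoids. At an exact optimum there are none.

\begin{theorem}[No Single-Frequency Neurons]\label{thm:none}
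For all sufficiently large $p$, every neuron of every network with normalized margin $\gamma_p$ is at distance at least $c_0$ from every single-frequency neuron.
\end{theorem}

\paragraph{Proof Overview.}
We combine the gaps at the ghosts with the gaps on the diagonal in the ratio $4:1$. This cancels every term involving $\theta[x]^2$ and leaves a form that couples each frequency $k$ only to $0$, $2k$ and $4k$ (\S\ref{ap:gaps}). The orbits of doubling modulo $p$ are long, so they can be cut open into a chain indexed by $\ZZ$. On the chain, the lowest active octave can be eliminated by completing a square, and the remaining problem is strongly convex near all its near-minimizers (\S\ref{ap:variational}). The three theorems are proved in \S\ref{ap:main}.

\section{Theoretical Extension: Cross-Entropy Loss}\label{sec:loss}

The ablations in \cite{he} compare cross-entropy at a fixed scale. Let
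\[
\cL(f)=\EE_{x,y}\log\sum_{z}\exp\bigl(f(x,y)[z]-f(x,y)[x+y]\bigr).
\]

\begin{theorem}[Loss at a Given Budget]\label{thm:loss}
Fix $c>1$. In each class below, the smallest loss with $B\le c\log p$ is $p^{-E+o(1)}$, where $E$ is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Class of networks & Exponent $E$\\
\midrule
single-frequency neurons only & $\min\{c-1,\ c/2\}$\\
single-frequency up to an $o(1)$ fraction of the budget & $\min\{c-1,\ 4c/5\}$\\
all networks & $E^\star(c)$\\
\bottomrule
\end{tabular}
\end{center}
Here $E^\star(c)=\max_{\cC}\min\{cs-1,\ \frac45c(s+r),\ c(s-h)\}$. It equals $c-1$ for $c\le5$ and is strictly larger than $4c/5$ for $c>5$.
\end{theorem}

The proof is in \S\ref{ap:loss}. The first class stops being optimal at $c=2$, where the loss is about $p^{-1}$. The second stops at $c=5$, where the loss is about $p^{-4}$.

\section{Conclusion}

The flaw in the Fourier solution can be repaired in part, and the best repair changes the features. Maximum-margin networks with a shared embedding consist of octave neurons of one waveform, together with a remainder of vanishing weight that cannot be dropped.

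Our results concern optima for the quadratic activation and the $L_{2,3}$ norm. They do not say that gradient descent reaches these optima, and they are consistent with the early-stage dynamics in \cite{he}. We have no closed form for $\gamma^\star$, and we have not determined whether infinitely many $u_j^\star$ are nonzero.

\appendix

\section{Proof of Results in Section \ref{sec:repair}}

\subsection{Proof of Proposition \ref{prop:sinusoid}: Averaged Gaps}\label{ap:gaps}

We use four averages of gaps, each of which is at least the margin:
\begin{itemize}
\item $\Gamma_0$, over all inputs and all wrong labels;
\item $\Gamma_1$, over inputs $x\ne y$ and the label $2x$;
\item $\Gamma_2$, over inputs $x\ne y$ and the label $4x-2y$;
\item $\Gamma_{\rm d}$, over inputs $x=y$ and all wrong labels.
\end{itemize}
Given a neuron, scale $\theta$ and $\xi$ to unit norm. Put $b=-\hat\theta(0)$, and for $k\ne0$ put $u_k=\sqrt2\,\hat\theta(k)$ and $w_k=\sqrt2\,\hat\xi(k)$. Let $\sum_{[k]}$ denote a sum over the classes $[k]=\{\pm k\}$ with $k\neq 0$. By Parseval's identity, $b^2+\sum_{[k]}|u_k|^2=1$ and $\sum_{[k]}|w_k|^2\le1$. Writing $\xi^\circ=\xi-\hat\xi(0)\ind$, define
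\begin{gather*}
s=\re\sum_{[k]}\bar w_ku_k^2,\qquad r=\sqrt2\,b\,\re\sum_{[k]}\bar w_ku_{2k},\\
h=\re\sum_{[k]}\bar w_k\bar u_{2k}u_{4k},\qquad g=\tfrac1{\sqrt2}\,\EE_x\,\theta[x]^2\xi^\circ[2x].
\end{gather*}
By Cauchy--Schwarz, $|s|,|r|,|h|\le1$. We add a subscript $m$ for neuron $m$.

\begin{lemma}\label{lem:gaps}
For every network,
\[
(\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_{\rm d})=\sum_mB_m\,\bigl(s_m,\ s_m+r_m-g_m,\ s_m-h_m,\ 4g_m\bigr).
\]
Consequently, with $\Phi=s+\alpha r-\beta h$,
\begin{equation}\label{eq:dual}
(1-\alpha-\beta)\Gamma_0+\alpha\Gamma_1+\beta\Gamma_2+\tfrac\alpha4\Gamma_{\rm d}=\sum_mB_m\Phi_m.
\end{equation}
\end{lemma}

\begin{proof}
By linearity, consider one neuron with unit norms, whose budget is $\sqrt2p/(p-1)$. Replacing $\xi$ by $\xi^\circ$ changes no gap. After this replacement, the average gap over wrong labels is $\frac p{p-1}f(x,y)[x+y]$. This gives the formula for $\Gamma_{\rm d}$.

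Let $F(a,a')=\EE_{x,y}f(x,y)[ax+a'y]$. The labels $x+y$, $2x$ and $4x-2y$ coincide when $x=y$, so
\[
(\Gamma_0,\Gamma_1,\Gamma_2)=\tfrac p{p-1}\bigl(F(1,1),\ F(1,1)-F(2,0),\ F(1,1)-F(4,-2)\bigr).
\]
Now expand the square in $f$. The cross term contributes $2\sum_{k\ne0}\overline{\hat\xi(k)}\,\hat\theta(ak)\hat\theta(a'k)$ to $F(a,a')$. The term with $\theta[x]^2$ averages to zero unless $a'=0$, and the term with $\theta[y]^2$ averages to zero unless $a=0$. Hence $F(1,1)=\sqrt2s$, $F(2,0)=\sqrt2(g-r)$ and $F(4,-2)=\sqrt2h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sinusoid}]
A single-frequency neuron has $r=0$ and $g=s/2$. If all neurons are of this kind, then $\Gamma_1\le B/2$. An arbitrary neuron has $s+r\le2$. Under the second hypothesis, \eqref{eq:dual} with $(\alpha,\beta)=(1,0)$ therefore gives $\Gamma_1+\frac14\Gamma_{\rm d}\le(1+\varepsilon)B$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:construct}: The Repaired Indicator}\label{ap:construct}

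\begin{proof}
Let $n=2^{J+2}+1$. For each $k\ne0$ and each $\phi\in\frac{2\pi}n\{0,\dots,n-1\}$, take the neuron
\[
\theta[x]=\Theta(\omega_kx+\phi),\qquad \xi[2x]=\frac{\Xi(\omega_kx+\phi)}{\sqrt2\,pn}.
\]
The trigonometric polynomials $\Theta^2$ and $\Xi^2$ have degree less than $p$. Their averages over $p$ equally spaced points thus equal their means, which are at most $1$. The total budget of these neurons is therefore at most $1$. For a real profile, $(k,\phi)$ and $(-k,-\phi)$ give the same neuron, and the two copies can be merged.

Let $G(x,y)[z]=2\sum_m\xi_m[z]\theta_m[x]\theta_m[y]$ be the total cross term. Write $\hat\Theta_l,\hat\Xi_l$ for the Fourier coefficients on the circle. Each summand has degree less than $n$ in $\phi$, so summing over $\phi$ keeps only its constant term. Summing also over $k$ gives, up to a constant,
\[
G(x,y)[2z']=\sqrt2\sum_{l_1+l_2=l}\hat\Theta_{l_1}\hat\Theta_{l_2}\overline{\hat\Xi_l}\ \ind(l_1x+l_2y\equiv lz').
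\]
The equation $l_1+l_2=l$ is over the integers. Here $l$ is a signed power of two, and each of $l_1,l_2$ is zero or a signed power of two.

A sum of two powers of two is a power of two only when they are equal, and a difference only when one is twice the other. So, up to order, $(l_1,l_2)$ is $(l/2,l/2)$, $(l,0)$ or $(2l,-l)$. We have $\hat\Theta_0=-b$, $\hat\Theta_{2^j}=u_j/\sqrt2$ and $\hat\Xi_{2^{j+1}}=w_j/\sqrt2$. The three cases give
\[
G(x,y)[z]=s\,\ind(z=x+y)-r\bigl[\ind(z=2x)+\ind(z=2y)\bigr]+h\bigl[\ind(z=4x-2y)+\ind(z=4y-2x)\bigr].
\]

The logits are $G(x,y)+\frac12G(x,x)+\frac12G(y,y)$, and $\frac12G(x,x)[z]=(\frac s2-r+h)\ind(z=2x)$. Add the lookup neurons of strength $\mu$, and note that $\frac s2-r+h-\mu=\frac15(s+r)$. For $x\ne y$, the ghosts at $2x$ and $2y$ now have height $\frac15(s+r)-r$. For $x=y$, the correct logit is $\frac45(s+r)$. Finally, for $x\ne y$ the five labels are $x+y+t(x-y)$ with $t\in\{0,\pm1,\pm3\}$, and they are distinct because $p\ge5$.
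\end{proof}

The same enumeration shows that, for every summable profile as in Definition \ref{def:profile},
\begin{equation}\label{eq:g}
\frac1{2\pi}\int_0^{2\pi}\Theta(t)^2\,\Xi(t)\,dt=\sqrt2\,\bigl(\tfrac s2-r+h\bigr).
\end{equation}

\section{Analysis of the Variational Problem}\label{ap:variational}

\subsection{A Quartic Identity and Bounds on the Constant}

Fix $(\alpha,\beta)\in\Delta$. For any $b\in\RR$ and $u\in\ell_2$, put
\[
v_j=u_j^2+\sqrt2\alpha b\,u_{j+1}-\beta\bar u_{j+1}u_{j+2},\qquad N=b^2+\|u\|^2,\qquad \cD(b,u)=N^2-\|v\|^2.
\]
A profile has $\Phi=\re\sum_j\bar w_jv_j$. Taking $u_0=1$ and all else zero shows that $\Lambda\ge1$. Set $\lambda=\Lambda^2-1$. By homogeneity,
\begin{equation}\label{eq:nonneg}
\cD+\lambda N^2\ge0\quad\text{for all }(b,u).
\end{equation}

Let $A=2(1-\alpha^2)$, $K=\sqrt2\alpha(1-\beta)$ and $T_j=\sum_{i>j}|u_i|^2$. Expanding $|v_j|^2$ and shifting indices gives
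\[
\|v\|^2=2\alpha^2b^2\|u\|^2+\sum_j\Bigl(|u_j|^4+\beta^2|u_ju_{j+1}|^2+2\re\bigl[\bar u_j^2(Kb\,u_{j+1}-\beta\bar u_{j+1}u_{j+2})\bigr]\Bigr).
\]
Since $\|u\|^4=\sum_j|u_j|^2(|u_j|^2+2T_j)$, we obtain $\cD=b^4+\sum_jX_j$, where
\begin{equation}\label{eq:X}
X_j=|u_j|^2\bigl(Ab^2+2T_j-\beta^2|u_{j+1}|^2\bigr)-2\re\bigl[\bar u_j^2(Kb\,u_{j+1}-\beta\bar u_{j+1}u_{j+2})\bigr].
\end{equation}
Note that $X_j$ does not involve any entry before $u_j$.

\begin{lemma}\label{lem:bounds}
We have $0.8211<\gamma^\star<0.8219$.
\end{lemma}

\begin{proof}
The profile of Example \ref{ex:explicit} gives $\gamma^\star\ge17869.6/(441\sqrt{2435})>0.8211$.

For the upper bound, use $T_j\ge|u_{j+1}|^2+|u_{j+2}|^2$ in \eqref{eq:X}. Minimizing first over $|u_{j+2}|$ and then over $|u_{j+1}|$ gives
\[
X_j\ge|u_j|^2\Bigl(Ab^2+(2-\tfrac32\beta^2)|u_{j+1}|^2-2K|b||u_{j+1}|\Bigr)\ge-\tau b^2|u_j|^2,\qquad \tau=\frac{K^2}{2-\frac32\beta^2}-A.
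\]
Take $(\alpha,\beta)=(0.88,0.12)$, for which $0<\tau<0.1551$. When $N=1$,
\[
\|v\|^2\le1+\tau b^2(1-b^2)-b^4\le1+\frac{\tau^2}{4(1+\tau)}<1.00521.
\]
Hence $\gamma^\star\le\sqrt{1.00521}/1.22<0.8219$.
\end{proof}

\begin{lemma}\label{lem:box}
Every minimizer $(\alpha,\beta)$ in \eqref{eq:gamma} satisfies
\begin{gather*}
0.866\le\alpha\le0.906,\qquad 0.073\le\beta\le0.134,\\
0.35\le A\le0.51,\qquad 1.06\le K\le1.19,\qquad 0<\sqrt\lambda<0.13.
\end{gather*}
\end{lemma}

\begin{proof}
At a minimizer, $1\le\Lambda<0.8219(1+\alpha/4)$. This gives $\alpha\ge0.866$, and hence $\beta\le0.134$.

Next, test with $(b,u_0,u_1)=(5/\sqrt2,10,2)/\sqrt{116.5}$ and $(w_{-1},w_0,w_1)=(10,25,1)/\sqrt{726}$. Its statistics are $(2504,750,200)/(116.5\sqrt{726})$. The inequality $\Phi\le\Lambda$ yields
\[
2504+750\alpha-200\beta\le2580.1+645.1\alpha.
\]
With $\beta\le1-\alpha$ this gives $\alpha\le0.906$, and with $\alpha\ge0.866$ it gives $\beta\ge0.073$. The bounds on $A$ and $K$ follow. Also $\Lambda<0.8219\cdot1.2265$, so $\lambda<0.13^2$.

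Finally, take $u_0=1$ and $u_1=Kb/2$, with all other entries zero. Then \eqref{eq:X} gives $\cD\le(A-K^2/2)b^2+O(b^4)$. This is negative for small $b\neq0$, so $\lambda>0$.
\end{proof}

\subsection{Uniqueness and Stability of the Optimal Profile}

From now on, fix one minimizer $(\alpha,\beta)$ in \eqref{eq:gamma}, unless another pair is specified. The statistics of a profile are invariant under three \emph{symmetries}: shifting the index, changing $(b,u)$ to $(-b,-u)$, and rotating $(u_j,w_j)$ to $(e^{\ri2^j\phi}u_j,e^{\ri2^{j+1}\phi}w_j)$.

\begin{lemma}\label{lem:stable}
There is a profile $(b^\star,u^\star,w^\star)$ of unit norms, with the reality, support, sign and decay properties in Theorem \ref{thm:neurons}, such that:
\begin{enumerate}
\item[(a)] every sequence of profiles with $\Phi\to\Lambda$ converges to it in norm after applying symmetries;
\item[(b)] the support of $u^\star$ is an interval of integers;
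\item[(c)] its statistics satisfy $h^\star>0$ and $s^\star-h^\star=\frac45(s^\star+r^\star)=\gamma^\star$.
\end{enumerate}
\end{lemma}

We use Banach's theorem \cite{banach}: on a real Hilbert space, a continuous homogeneous polynomial has the same norm as its symmetric multilinear form. Thus, if $q$ is homogeneous of degree $n$ and $|q(\eta)|\le a\|\eta\|^n$, then
\begin{equation}\label{eq:banach}
\|\nabla q(\eta)\|\le na\|\eta\|^{n-1},\qquad \|\nabla^2q(\eta)\|\le n(n-1)a\|\eta\|^{n-2}.
\end{equation}
We regard complex $\ell_2$ as a real Hilbert space.

\begin{proof}
Take any sequence of profiles with $\Phi\to\Lambda$. Since $\Phi\le\|v\|\le\Lambda N$, along this sequence $N\to1$, $\cD\to-\lambda$ and $w-v/\Lambda\to0$.

\paragraph{Step 1: There Is a Lowest Octave.}
We have $2|u_{j+1}u_{j+2}|\le T_j$ and $2-\beta-\beta^2\ge1.84$. So \eqref{eq:X} and Lemma \ref{lem:box} give
\begin{equation}\label{eq:Xlower}
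X_j\ge|u_j|^2\bigl(0.35b^2-2.38|b|\sqrt{T_j}+1.84T_j\bigr).
\end{equation}
Let $\zeta(t)=0.35-2.38t+1.84t^2$. This function is at least $-0.42$, decreases on $[0,0.64]$, and is positive for $t\ge1.13$.

It follows that $\cD\ge b^4-0.42b^2\|u\|^2$. Since $\cD\to-\lambda<0$, eventually $|b|$ is bounded away from zero and $\|u\|>1.13|b|$. There is then a smallest index $j$ with $\sqrt{T_j}\le1.13|b|$. Shift it to $0$.

By \eqref{eq:Xlower}, $X_j\ge0$ for $j<0$. Deleting all $u_j$ with $j<0$ therefore does not increase $\cD$. By \eqref{eq:nonneg}, the truncated sequence still has $N\to1$, so the deleted part tends to zero. We may thus assume that $u_j=0$ for $j<0$. By symmetry, we may also assume $b>0$ and $u_0\ge0$. Write $u_j=b\eta_j$ for $j\ge1$. Then $\eta=(\eta_j)_{j\ge1}$ satisfies $\|\eta\|\le1.13$.

\paragraph{Step 2: Eliminating the Lowest Octave.}
Extend $\eta$ by zero to $j\le0$, and define
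\begin{align*}
Q(\eta)&=A-2K\re\eta_1+2\|\eta\|^2-\beta^2|\eta_1|^2+2\beta\re(\bar\eta_1\eta_2),\\
P(\eta)&=\cD(1,\eta)+\lambda(1+\|\eta\|^2)^2,\\
\Psi(\eta)&=Q(\eta)+2\lambda(1+\|\eta\|^2)+2\sqrt{\lambda P(\eta)}.
\end{align*}
Let $\delta=\|(\eta_j)_{j\ge2}\|$. Applying \eqref{eq:Xlower} to $(1,\eta)$ gives
\begin{equation}\label{eq:Plower}
P(\eta)\ge1+\|\eta\|^2\min_{0\le t\le\delta}\zeta(t).
\end{equation}
In particular, $\sqrt{P}\ge0.68$ whenever $\|\eta\|\le1.13$.

By \eqref{eq:X}, $\cD(b,u)=u_0^2b^2Q(\eta)+b^4\cD(1,\eta)$. Also $N=u_0^2+b^2(1+\|\eta\|^2)$. Therefore
\begin{equation}\label{eq:square}
\cD+\lambda N^2=\Bigl(\sqrt\lambda\,u_0^2-b^2\sqrt{P(\eta)}\Bigr)^2+u_0^2b^2\,\Psi(\eta).
\end{equation}
For any $\eta$ with $\|\eta\|\le1.13$, we can choose $u_0,b>0$ to make the square vanish. Hence \eqref{eq:nonneg} gives $\Psi(\eta)\ge0$.

Along our sequence, the left side of \eqref{eq:square} tends to zero, so both terms on the right do. The first term shows that $u_0$ stays away from zero. The second then shows that $\Psi(\eta)\to0$.

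\paragraph{Step 3: Locating the Near-Minimizers.}
The quadratic $Q$ has $\nabla^2Q\succeq3.68I$. Its minimizer $\eta^0$ has two nonzero entries,
\[
\eta^0_1=\frac K{2-\frac32\beta^2}\in[0.53,\,0.6032],\qquad \eta^0_2=-\tfrac\beta2\eta^0_1\in[-0.0405,\,0].
\]
Thus $\|\eta^0\|^2\le0.366$ and $\|\eta^0\|\le0.605$. Moreover,
\[
P(\eta^0)\le1+A\|\eta^0\|^2+2(\eta_1^0\eta_2^0)^2+2K(\eta_1^0)^2|\eta_2^0|+\lambda(1+\|\eta^0\|^2)^2\le1.121^2.
\]

Suppose that $\|\eta\|\le1.13$ and $\Psi(\eta)\le0.001$, and let $d=\|\eta-\eta^0\|$. We know that $\Psi(\eta^0)\ge0$ and $2\lambda\|\eta^0\|^2\le0.013$. So any bound $\sqrt{P(\eta)}\ge\varrho$ with $\varrho\le1$ implies
\[
1.84\,d^2\le Q(\eta)-Q(\eta^0)\le0.014+0.26\,(1.121-\varrho).
\]
Taking $\varrho=0.68$ gives $d\le0.265$. Then $\|\eta\|\le0.87$ and $\delta\le0.306$, so \eqref{eq:Plower} allows $\varrho=0.918$. This gives $d\le0.194$.

Let $\Omega$ be the closed ball of radius $0.194$ about $\eta^0$. Using \eqref{eq:Plower} once more, throughout $\Omega$ we have
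\begin{equation}\label{eq:ball}
\|\eta\|\le0.8,\qquad \delta\le0.235,\qquad \re\eta_1\ge0.33,\qquad P\ge0.93.
\end{equation}

\paragraph{Step 4: Strong Convexity.}
Write $P=1+\lambda+(A+2\lambda)\|\eta\|^2+P_3+P_4$, where $P_n$ is homogeneous of degree $n$. Splitting into even and odd indices gives $\sum_j|\eta_j\eta_{j+1}|^2\le\|\eta\|^4/4$. By Cauchy--Schwarz,
\[
|P_3|\le2K\sum_j|\eta_j|^2|\eta_{j+1}|\le1.19\|\eta\|^3.
\]
Let $\Sigma=\sum_{j<i}|\eta_j\eta_i|^2\le\|\eta\|^4/2$. By \eqref{eq:X}, $P_4-\lambda\|\eta\|^4$ lies between $0$ and $(2+\beta)\Sigma$. Hence $0\le P_4\le1.09\|\eta\|^4$.

On $\Omega$, \eqref{eq:banach} now gives
\[
\|\nabla P\|\le2(0.544)(0.8)+3(1.19)(0.8)^2+4(1.09)(0.8)^3\le5.4.
\]
For the Hessian, write $P_4=0.545\|\eta\|^4+q$, where $|q|\le0.545\|\eta\|^4$. Since $\nabla^2\|\eta\|^4\succeq4\|\eta\|^2I$,
\[
\nabla^2P\succeq-\bigl[6(1.19)(0.8)+8(0.545)(0.8)^2\bigr]I\succeq-8.6I.
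\]
It follows that
\[
\nabla^2\sqrt P=\frac{\nabla^2P}{2P^{1/2}}-\frac{\nabla P\otimes\nabla P}{4P^{3/2}}\succeq-12.6I,\qquad
\nabla^2\Psi\succeq(3.68-0.26\cdot12.6)I\succeq0.4I.
\]

Since $\Psi\ge0$ at midpoints, $\Psi(\eta)+\Psi(\eta')\ge0.1\|\eta-\eta'\|^2$ for $\eta,\eta'\in\Omega$. Our sequence is therefore Cauchy, and it converges to the unique zero $\eta^\star$ of $\Psi$ in $\Omega$. Both $\Psi$ and $\Omega$ are invariant under complex conjugation, so $\eta^\star$ is real.

By \eqref{eq:square}, $b^2/u_0^2\to\sqrt{\lambda/P(\eta^\star)}\in(0,0.135]$. Together with $N\to1$, this determines the limit $(b^\star,u^\star)$, and then $w^\star=v^\star/\Lambda$. This proves (a). By \eqref{eq:ball}, $u_1^\star>0$. Dropping stars in the rest of the proof, we also have
\[
v_{-1}=u_0b(\sqrt2\alpha-\beta\eta_1)>0,\qquad v_0=u_0^2+b^2\eta_1(\sqrt2\alpha-\beta\eta_2)>0,
\]
and $v_j=0$ for $j<-1$.

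\paragraph{Step 5: Support and Decay.}
Suppose $\eta_j=0$ for some $j\ge2$. Inserting another zero next to it preserves $\|\eta\|$, $Q$ and $P$, and so gives a zero of $\Psi$. That zero lies in $\Omega$ by Step 3, so it equals $\eta$. Hence all later entries vanish, which proves (b).

For $n\ge2$, delete all $u_j$ with $j>n$. Since $\cD+\lambda N^2$ is zero at the optimum, it cannot decrease. In \eqref{eq:X}, the deletion removes nonnegative terms of total size at least $u_0^2T_n$. The other removed terms have total absolute value at most $CT_{n-2}\sqrt{T_n}$. Thus $T_n\le CT_{n-2}^2$. Since $T_n\to0$, iteration gives $T_n\le C\exp(-c_02^{n/2})$. The bound for $w$ follows from $w=v/\Lambda$.

\paragraph{Step 6: The Statistics.}
From $w=v/\Lambda$ and a shift of indices,
\[
\Lambda h=b^2\sum_{j\ge0}u_j^2\,\eta_{j+1}\bigl(\sqrt2\alpha+\eta_{j+2}-\beta\eta_{j+1}\bigr).
\]
By \eqref{eq:ball}, each bracket lies in $[0.88,1.63]$. The term $j=0$ of the sum is at least $0.29u_0^2$. The other terms have total absolute value at most $0.25b^2$. Since $b^2\le0.135u_0^2$, we get $h>0$.

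By (a), the closure of the set of statistics has only one point with $\Phi=\Lambda$. The same holds for its convex hull $\cC$. At a maximizer in \eqref{eq:gamma}, the three quantities in the minimum are at least $\gamma^\star$. Their average with the weights \eqref{eq:weights} is $\Phi/(1+\alpha/4)\le\gamma^\star$. So the maximizer is that point, and each quantity with positive weight equals $\gamma^\star$. Since $\alpha,\beta>0$, this proves (c).
\end{proof}

\section{Proof of Results in Sections \ref{sec:main} and \ref{sec:loss}}\label{ap:main}

\subsection{Cutting the Orbits of Doubling}

\begin{lemma}\label{lem:cut}
For every $(\alpha,\beta)\in\Delta$, every neuron on $\ZZ_p$ has $\Phi\le\Lambda(\alpha,\beta)+C(\log p)^{-1/2}$. For the fixed minimizer, consider neurons with $p\to\infty$ and $\Phi\to\Lambda$. Their distance to the octave neurons of $(b^\star,u^\star,w^\star)$ tends to zero.
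\end{lemma}

\begin{proof}
Doubling splits the classes $[k]$ into cycles of a common length $L$. Since $2^L\equiv\pm1\pmod p$, we have $L\ge\log_2(p-1)$. In each cycle, choose a class $[k]$ with the smallest $|u_k|$ and set $u_{\pm k}=0$. This changes $\theta$ by at most $L^{-1/2}$ in norm, and it changes $\Phi$ by at most $CL^{-1/2}$.

List the frequencies of that cycle as a block $k,2k,\dots,2^{L-1}k$. Concatenate the blocks and pad with zeros. This arranges the coefficients into a profile. Each block starts with a zero entry of $u$. Every term of $s$, $r$ or $h$ that crosses the end of a block contains such an entry, both in the cycle and in the concatenation. So the profile has the same statistics as the modified neuron. This proves the first claim.

If $\Phi\to\Lambda$, Lemma \ref{lem:stable}(a) shows that these profiles converge to the optimal one after symmetries. Fix $J$ in the support of $u^\star$. By Lemma \ref{lem:stable}(b), the entries $u_0,\dots,u_J$ are eventually all nonzero. None of them then starts a block, so the positions $-1,\dots,J$ lie in one block. They correspond to frequencies $2^jk$ for a single $k$.

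On these frequencies and on frequency $0$, the coefficients of the neuron agree up to $o(1)$ with those of a truncated octave neuron. Its sign and phase are supplied by the symmetries. Now take $J$ to be the last index of the support, or let $J\to\infty$ if there is none. The remaining energy of the neuron tends to zero, and so do the tails of $\Theta^\star$ and $\Xi^\star$, uniformly. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}: Maximum Margin}

\begin{proof}
The bounds on $\gamma^\star$ are Lemma \ref{lem:bounds}. The coefficients on the left of \eqref{eq:dual} are nonnegative and sum to $1+\alpha/4$. Lemma \ref{lem:cut} therefore gives $\gamma_p\le\gamma^\star+O((\log p)^{-1/2})$.

For the lower bound, truncate the optimal profile at the largest $J$ with $2^{J+2}<p$. Its statistics change by $O(e^{-c_0\sqrt p})$. Proposition \ref{prop:construct} and Lemma \ref{lem:stable}(c) give $\gamma_p\ge\gamma^\star-O(p^{-1/2})$.

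If $p\ge19$, then $L\ge5$. The unordered pairs $\{[k],[2k]\}$ and $\{[k],[4k]\}$ are then all distinct, and so
\[
\Bigl(\sum_{[k]}|u_k|^2\Bigr)^2\ge\sum_{[k]}|u_k|^2\bigl(|u_k|^2+2|u_{2k}|^2+2|u_{4k}|^2\bigr).
\]
The proof of Lemma \ref{lem:bounds} uses only this inequality and the expansion of $\|v\|^2$, which also holds on cycles. Hence every neuron has $\Phi\le\sqrt{1.00521}$ at $(\alpha,\beta)=(0.88,0.12)$. By \eqref{eq:dual}, $\gamma_p<0.8219$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neurons}: Universal Waveform}

\begin{proof}
Scale so that $B=1$. By \eqref{eq:dual}, $\sum_mB_m\Phi_m\ge\Lambda-o(1)$, while $\Phi_m\le\Lambda+o(1)$ uniformly in $m$. By Markov's inequality, all but $o(1)$ of the budget lies on neurons with $\Phi_m\ge\Lambda-o(1)$. Distances are bounded, so Lemma \ref{lem:cut} gives (i).

For (ii), each of the four averages in \eqref{eq:dual} is at least $\gamma^\star-o(1)$, and their weighted mean is at most $\gamma^\star+o(1)$. Since $\alpha>0$, this forces $\Gamma_{\rm d}\to\gamma^\star$.

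Suppose that along a subsequence $\|\theta_m\|_\infty\le R\av{\theta_m}$ for all $m$, with $R$ fixed. Let $(\theta,\xi)$ be such a neuron and $(\theta',\xi')$ a nearest octave neuron, all of unit norm. Then
\[
|g-g'|\le R\av{\xi-\xi'}+2\|\xi'^\circ\|_\infty\av{\theta-\theta'},
\]
and $\|\xi'^\circ\|_\infty\le C$. By \eqref{eq:g} and convergence of Riemann sums, $g'\to\frac12s^\star-r^\star+h^\star$ uniformly in $k$ and $\phi$. Part (i), Lemma \ref{lem:gaps} and Lemma \ref{lem:stable}(c) now give
\[
\Gamma_{\rm d}\to2s^\star-4r^\star+4h^\star=\gamma^\star+10h^\star>\gamma^\star,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:none}: No Single-Frequency Neurons}

\begin{proof}
\textbf{Step 1: An Exact Certificate.}
By the minimax theorem, there is a probability distribution $q$ on triples $(x,y,z)$ with $z\ne x+y$ such that the $q$-average gap $F_q$ is at most $\gamma_pB$ for every network. Negating the outputs gives $|F_q|\le\gamma_pB$. By averaging, we may take $q$ invariant under the maps
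\[
(x,y,z)\mapsto(ax+a',\,ay+a',\,az+2a'),\qquad a\ne0.
\]
An optimal network has $F_q\ge\gamma_pB$. Since $F_q$ is additive, each of its neurons has $F_q=\gamma_pB_m$.

\smallskip\noindent\textbf{Step 2: Its Limit.}
Let $q_{\rm d}$ be the mass of $q$ on $x=y$. Among triples with $x\ne y$, let $q_1$ be the mass on $z\in\{2x,2y\}$, let $q_2$ be the mass on $z\in\{4x-2y,4y-2x\}$, and let $q_0$ be the rest.

The lookup neurons of strength $1$ have $F_q=q_1-4q_{\rm d}$ and budget $o(1)$. Hence $q_1-4q_{\rm d}\to0$. Testing with Proposition \ref{prop:construct} gives, for every fixed finitely supported profile,
\[
q_0s+(q_1+q_{\rm d})\tfrac45(s+r)+q_2(s-h)\le\gamma^\star+o(1).
\]
Such profiles are dense. So every limit point of $(q_0,q_1+q_{\rm d},q_2)$ has the form \eqref{eq:weights} for some minimizer $(\alpha,\beta)$ in \eqref{eq:gamma}. The minimizers form a compact set and $\Lambda$ is continuous. By Lemma \ref{lem:box}, there is $\Lambda_0>1$ with $\Lambda\ge\Lambda_0$ at all of them.

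\smallskip\noindent\textbf{Step 3: Sinusoids Fall Short.}
Take a single-frequency neuron of unit budget, with positive amplitudes, and average it over the maps in Step 1. This preserves $F_q$. Up to a constant, the result is $\cos(2\phi-\psi)$ times \eqref{eq:flawed}. Indeed, translation averaging retains only the terms whose two input frequencies sum to twice the output frequency, and within $\{\pm k\}$ all three must then be equal. Hence, along any subsequence as in Step 2,
\[
F_q\le q_0+q_2+\tfrac12q_1+2q_{\rm d}=q_0+q_2+\tfrac45(q_1+q_{\rm d})+o(1)\longrightarrow\frac1{1+\alpha/4}\le\frac{\gamma^\star}{\Lambda_0}.
\]

Finally, consider $F_q/B$ on neurons with unit norms. It is the restriction of a form that is linear in $\xi$ and quadratic in $\theta$, and it is bounded by $\gamma_p\le1$. It is therefore $2$-Lipschitz in the distance between neurons. It equals $\gamma_p=\gamma^\star+o(1)$ on every neuron of an optimal network. Each such neuron is thus at distance at least $\frac12\gamma^\star(1-1/\Lambda_0)-o(1)$ from every single-frequency neuron.
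\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}: Loss at a Given Budget}\label{ap:loss}

\begin{proof}
\textbf{Step 1: Constructions.}
The logits in Proposition \ref{prop:construct} are linear in $(s,r,h)$. Taking weighted unions of these networks therefore approximates any point of $\cC$. Scale such a network to budget $c\log p$ and use $\log(1+t)\le t$. The diagonal is a $1/p$ fraction of the inputs, so
\[
\cL\le p^{o(1)}\bigl(p^{1-cs}+p^{-4c(s+r)/5}+p^{-c(s-h)}\bigr).
\]
Optimizing gives the exponent $E^\star(c)$. The sinusoidal profile gives $\min\{c-1,4c/5\}$, with lookup neurons using an $o(1)$ fraction of the budget. The network \eqref{eq:flawed} gives $\min\{c-1,c/2\}$.

\smallskip\noindent\textbf{Step 2: Lower Bounds.}
By Jensen's inequality, $\cL$ is at least each of
\[
\log\bigl(1+(p-1)e^{-\Gamma_0}\bigr),\qquad \tfrac{p-1}p\log\bigl(1+e^{-\Gamma_i}\bigr)\ \ (i=1,2),\qquad \tfrac1p\log\bigl(1+(p-1)e^{-\Gamma_{\rm d}}\bigr).
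\]
Suppose $\cL\le p^{-E}$ along a subsequence, for a fixed $E>0$. Up to additive $O(1)$ terms, $\Gamma_0\ge(E+1)\log p$ and $\Gamma_1,\Gamma_2\ge E\log p$. If $E>1$, then also $\Gamma_{\rm d}\ge E\log p-O(1)$.

Since $\Gamma_0\le B$, we always have $E\le c-1$. In the first class, $\Gamma_1\le B/2$ gives $E\le c/2$. For the other two classes, the case $E\le1$ is settled by
\[
E\le\min\{1,c-1\}\le\min\{c-1,4c/5\}\le E^\star(c).
\]
So let $E>1$. In the second class, $\Gamma_1+\frac14\Gamma_{\rm d}\le(1+o(1))B$ gives $E\le4c/5$. For arbitrary networks, \eqref{eq:dual} and Lemma \ref{lem:cut} give
\[
E\le\min_{\Delta}\frac{c\Lambda(\alpha,\beta)-(1-\alpha-\beta)}{1+\alpha/4}=E^\star(c).
\]
The equality is the minimax theorem with the weights \eqref{eq:weights}.

\smallskip\noindent\textbf{Step 3: The Transition at $c=5$.}
Since $s\le1$ on $\cC$, we have $E^\star(c)\le c-1$. For $c\le5$, the point $(1,0,0)$ attains this value. For $c>5$, mix that point with a small amount of Example \ref{ex:explicit}, which has $s+r>1$. All three terms in the definition of $E^\star(c)$ then exceed $4c/5$.
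\end{proof}

\section{Comparison with Existing Results}\label{ap:comparison}

\paragraph{Separate Embeddings.}
Theorem 7 of \cite{morwani} concerns neurons of the form $\xi[z](\theta[x]+\theta'[y])^2$. At width at least $4(p-1)$, every maximum $L_{2,3}$-margin network consists of phase-aligned sinusoids and uses every frequency. Their certificate weights all wrong labels equally, which corresponds to $(\alpha,\beta)=(0,0)$ in \eqref{eq:dual}. It is tight there because changing the signs of $\theta'$ and $\xi$ preserves the cross term and negates the square terms. Pairs of neurons therefore cancel the square terms at no cost. With a shared embedding this operation is unavailable. The uniform certificate gives only $\gamma_p\le1$, and by Lemma \ref{lem:box} an optimal one puts most of its mass on the two ghosts.

\paragraph{Early-Stage Dynamics.}
He et al.\ \cite[\S5.3]{he} note that, at small initialization, minimizing cross-entropy is approximately the same as maximizing the average margin. That objective is proportional to $\Gamma_0$, which single-frequency neurons maximize at a given budget. The worst-case margin is governed by $\Gamma_1$, $\Gamma_2$ and $\Gamma_{\rm d}$. For separate embeddings the two objectives select the same neurons. Theorem \ref{thm:none} shows that, for a shared embedding and large $p$, their optimizers have no neuron in common.

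\end{document}
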